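# On the Worst-Case Optimality of Per-User Pricing for Large-Scale Resource Sharing with Coupled Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed resource sharing, a user's price is often computed from that user's own requests and marginal costs. A central controller could instead pool the measurements of all users, as line searches and quasi-Newton methods do. We show, in two models, that pooling does not improve worst-case guarantees that are independent of the number of users. In the first model, utilities come from any compact family of smooth, strongly concave functions on a compact convex set. The unknown cost is convex, has bounded marginal costs, and has at most $\kappa$ times the curvature of the utilities. Suppose that a deterministic controller, given exact cost values and gradients, guarantees some reduction of the welfare gap in $T$ rounds for every number of users. Then a per-user rule with a common random seed achieves the same reduction in $T$ rounds, in expectation and up to an arbitrarily small error per user. In the second model, messages come from fixed finite sets. Here we prove an exact minimax identity for every problem class closed under disjoint union and relabeling. It covers randomized controllers, private utilities, bidding and asynchronous delays. Both results are existence theorems. For increasing costs and a family of scalar utilities that includes the $\alpha$-fair ones, we also give an explicit per-user rule with convergence factor $1-\Omega(1/\sqrt\kappa)$, and show that finite-message controllers cannot improve this order.**

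***Index Terms*—Network utility maximization, coupled objective, pricing, decentralization, oracle complexity, relative smoothness, minimax optimality.**

## I. Introduction

Network utility maximization replaces a central optimizer with prices [1]. When users interact through a coupled cost, the goal is to maximize $\sum_i U_i(x_i)-C(x_1,\dots,x_n)$, and each user needs an individual price [2]. Niu and Li [3] proposed to move this price toward the user's own marginal cost $\partial C/\partial x_i$. Their update never compares the measurements of different users. Under a condition on the curvatures of $U_i$ and $C$, it converges at a rate that does not depend on $n$.

Their aim was to reach the optimum in few rounds, at large scale, with first-order messages. This raises a question about the architecture itself: *how many rounds are lost by updating each price from one user's history alone?* A controller that sees all marginal costs can form inner products, search along lines, fit curvature models and cluster users. A per-user update can do none of these things.

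For the Euclidean class of smooth convex functions, it is known that nothing is lost in high dimension, because an explicit fixed-step method meets an exact lower bound [4], [5]. That lower bound hides a hard function by rotating it. Rotations do not preserve nonquadratic utilities, box constraints, diagonal dominance or user-specific delays. For most such classes, neither the optimal rate nor an optimal method is known.

In this paper, we answer the question without first finding the optimal rate.

*First*, we consider messages from fixed finite sets, which may be arbitrarily large. For every class of problems closed under disjoint union and relabeling of users, the best size-independent guarantee of a randomized centralized protocol equals that of a per-user rule with a common random seed (Theorem 1). The same theorem shows that every valid lower bound is witnessed, to any accuracy, by shuffled copies of a single instance.

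*Second*, we remove the restriction on messages for deterministic controllers, when the class is defined by a bound on relative curvature and a range for marginal costs. The controller may query arbitrary real points and receive exact values and gradients. For every compact family of smooth, strongly concave utilities, scalar or vector, a seeded per-user rule matches its guarantee in expectation, up to any $\varepsilon>0$ per user (Theorem 3). No extra rounds and no constant factors are lost.

*Third*, we give an explicit rule for increasing costs and utilities such as the $\alpha$-fair and exponential ones. It adds one running average per user to the update of [3]. Its convergence factor is $1-\Omega(1/\sqrt\kappa)$, where $\kappa\ge1$ bounds the curvature ratio (Proposition 6). No finite-message centralized protocol improves this order (Proposition 7).

The first two results are not constructive. They concern controllers that learn the cost through measurements, and guarantees that hold for all $n$.

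Sec. II reviews related work, and Sec. III defines the model. Sec. IV treats finite messages, and Sec. V treats exact information. Sec. VI presents the explicit rule, and Sec. VII concludes.

## II. Related Work

Our curvature condition is the *relative smoothness* of [6], [7], with the negative utilities as reference function. Mirror descent then needs $O(\kappa\log(1/\varepsilon))$ rounds [7]. Dragomir *et al.* [8] ruled out a generic acceleration of Bregman methods by using an adversarial reference function. Aguirre and Ostrovskii [9] ruled out deterministic acceleration for the entropy on a high-dimensional simplex, and left the logarithmic barrier open. Accelerated rates are available under further conditions on the Bregman divergence [10], [11]. Theorem 3 is of a different kind. For every separable reference function satisfying our regularity assumptions, it identifies a form of algorithm that attains the optimal rate, whatever that rate is.

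The closest worst-case results are Euclidean. Besides [4], [5], Drori and Taylor [12] convert performance bounds for a method with exact span searches into the same bounds for a fixed-step method. Their proof uses a description of the function class through Gram matrices. We need no such description. In the average case, Celentano, Montanari and Wu [13] proved that a coordinatewise message-passing method is optimal within a broad class of first-order methods for certain random estimation problems.

The principle that large symmetric populations can be handled one member at a time goes back to compound decision theory [14], and also appears in exchangeable stochastic teams [15]. In distributed graph algorithms, identifiers do not help constant-time approximation of many problems [16]. Our shuffling argument follows this principle, but must handle adaptive rounds, interacting users and a worst-case instance. We combine it with a standard minimax argument and with the resisting-oracle idea of Nemirovski and Yudin [17].

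The iteration in Sec. VI is accelerated dual averaging [18], whose Bregman form is studied in [10]. What we add is a proof that increasing costs keep its curvature distortion bounded. One-sided gradient bounds have been used in a similar spirit for packing programs [19] and proportional fairness [20].

## III. The Sharing Problem and Its Protocols

We consider the problem

$$\text{maximize}\quad W(x)=\sum_{i=1}^nU_i(x_i)-C(x)\qquad\text{subject to}\quad x_i\in X,\ \ i=1,\dots,n. \tag{1}$$

The gradient $\nabla_iC$ with respect to $x_i$ is the *marginal cost* of user $i$. Let $H(x)$ be the block diagonal matrix with blocks $-\nabla^2U_i(x_i)$. The pricing algorithm of [3] is

$$x_i^t=\arg\max_{x_i\in X}\{U_i(x_i)-(p_i^t)^{\mathsf T}x_i\},\qquad p_i^{t+1}=(1-\gamma)p_i^t+\gamma\nabla_iC(x^t). \tag{2}$$

### A. Admissible Instances

Fix a number $\kappa>0$ and compact convex sets $X,Y\subset\mathbb R^d$ with nonempty interiors. Fix a family $\mathcal U$ of twice continuously differentiable functions on $X$ with negative definite Hessians, compact in the $C^2$ norm. There are then constants $0<\lambda\le\Lambda$ with $\lambda I\preceq-\nabla^2U\preceq\Lambda I$ for all $U\in\mathcal U$.

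An *admissible instance* consists of a number $n$, utilities $U_1,\dots,U_n\in\mathcal U$, a starting point $x^0\in X^n$, and a cost $C$ on $X^n$ with Lipschitz gradient such that

$$\nabla_iC(x)\in Y\ \text{ for all }i,x,\qquad 0\preceq\nabla^2C(x)\preceq\kappa H(x)\ \text{ for almost all }x. \tag{3}$$

Taking $Y=[0,G]^d$ gives increasing costs with bounded marginal costs. The contraction condition of [3, Proposition 3] implies the curvature bound in (3) with $\kappa=1$. We allow any $\kappa$.

Let $x^*$ solve (1). The welfare gap and the Bregman distance to the optimum, both per user, are

$$\Delta(x)=\frac{W(x^*)-W(x)}{n},\qquad D(x)=\frac1n\sum_i\big[U_i(x_i)+\nabla U_i(x_i)^{\mathsf T}(x_i^*-x_i)-U_i(x_i^*)\big].$$

We study guarantees on an output $\hat x$ of the form

$$\Delta(\hat x)\le\beta,\qquad \beta:=\rho\,\Delta(x^0)+\rho'D(x^0)+\sigma, \tag{4}$$

where $\rho,\rho',\sigma\ge0$ do not depend on $n$. This form includes linear rates, mirror descent bounds and bounds on the absolute error per user.

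### B. Centralized Protocols and Per-User Rules

A *centralized protocol* sees everything observed by all users and chooses all their actions. Its computation and memory are unrestricted.

A *per-user rule* $\theta$ is a table. For each possible history of a single user, it specifies a probability distribution over a finite set of actions. All users follow the same table and draw their actions independently. The table depends neither on $n$ nor on the user's index.

A *seeded* per-user rule is a probability distribution $\nu$ over tables. One table is drawn before the run, independently of the instance. During the run, users affect one another only through the system being optimized.

## IV. Optimality with Finite Messages

### A. Systems

Fix a horizon $T$, a finite action set $\mathcal A$ and a finite observation set $\mathcal B$. A *system* $S$ with $n$ users operates as follows.

1. Each user $i$ receives an initial observation $o_i^0\in\mathcal B$.
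2. In round $t=1,\dots,T$, actions $a^t\in\mathcal A^n$ are chosen. The system returns observations $o^t\in\mathcal B^n$ and a real signal. Both are arbitrary fixed functions of $a^1,\dots,a^t$.
3. Final actions $a^{T+1}\in\mathcal A^n$ are chosen. The loss is a fixed real function of $a^1,\dots,a^{T+1}$.

The *history* of user $i$ before round $t$ is $(o_i^0,a_i^1,o_i^1,\dots,a_i^{t-1},o_i^{t-1})$. The signal, which may be the exact total cost, is shown only to centralized protocols.

The *disjoint union* of two systems runs them side by side and adds their signals and their losses. A nonempty class $\mathcal S$ of systems is *closed* if it contains all disjoint unions and all relabelings of its members.

For pricing with private utilities, an action is a price, and an observation is the user's rounded request and marginal cost. For the bidding algorithm of [3], an action is a bid, and an observation is the rounded quantity supplied. An action may also select between these two modes. Since responses may depend on old actions, a system can include any fixed pattern of delays and lost messages. Curvature bounds, diagonal dominance, sparsity and delay bounds are all preserved by disjoint unions and relabelings.

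### B. The Minimax Identity

Let $L_S(\theta)$ be the expected loss per user of the rule $\theta$ on $S$. The best size-independent guarantee of a centralized protocol is

$$V=\sup_n\ \inf_{\mathcal P}\ \sup_{S\in\mathcal S_n}\ \frac1n\,\mathbf E[\text{loss of }\mathcal P\text{ on }S].$$

Here $\mathcal S_n$ is the set of systems in $\mathcal S$ with $n$ users, $n$ ranges over the sizes that occur, and $\mathcal P$ ranges over randomized centralized protocols.

**Theorem 1.** *For every closed class $\mathcal S$ with finite action and observation sets,*

$$V=\sup_{S\in\mathcal S}\ \min_\theta L_S(\theta)=\min_\nu\ \sup_{S\in\mathcal S}\int L_S(\theta)\,d\nu(\theta). \tag{5}$$

*In particular, one seeded per-user rule attains the guarantee $V$ for every number of users.*

The main step is the following lemma. Let $Q$ be $|\mathcal A|-1$ times the total number of possible histories before rounds $1,\dots,T+1$.

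**Lemma 2.** *Let $S$ have $m$ users and loss at most $Mm$ in absolute value. Take the disjoint union of $N$ copies of $S$, and relabel its $n=Nm$ users uniformly at random. Every randomized centralized protocol, even one that knows $S$, has expected loss per user at least*

$$\min_\theta L_S(\theta)-2M\sqrt{\frac{2Q\log(n+1)}{N}}. \tag{6}$$

*Proof:* By conditioning on its coins, we may assume that the protocol is deterministic. We distinguish the *users* of the union from the *labels* seen by the protocol. Let $\pi$ be the random bijection from users to labels.

Before round $t$, record two arrays: the histories indexed by users, and the histories indexed by labels. Let $\mathcal F_t$ be the information in these arrays. It determines all past signals, and hence the actions that the protocol now assigns to the labels.

Given $\mathcal F_t$, the bijection $\pi$ is uniform among those that send each user to a label with the same history. Indeed, any bijection that produces the two arrays has this property. Conversely, take a bijection with this property and argue by induction over past rounds. The protocol sees the same data and assigns the same actions to labels. The users therefore receive the same actions and produce the same observations and signal. So this bijection produces the same two arrays.

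Now group the users by history. Given $\mathcal F_t$, each group receives a known multiset of actions in a uniformly random arrangement, independently of the other groups. We can therefore generate the run, with the correct law, as follows.

Order $\mathcal A$. In round $t$, draw fresh independent uniform numbers $\xi_{i,t}\in(0,1)$ for all users. Within each group, hand out the prescribed actions in increasing order of $\xi_{i,t}$. Then draw the next two arrays from their conditional law given $\mathcal F_t$ and these actions.

Within a group, the action is a nondecreasing step function of $\xi_{i,t}$. Almost surely it is described by $|\mathcal A|-1$ ordered rational thresholds in $[0,1]$. Thus the whole run agrees with some table $\tau$ of $Q$ thresholds, although $\tau$ may depend on all the random numbers.

For a *fixed* table $\tau$, let $g_\tau(\xi^{(k)})$ be the loss per user of copy $k$ when its users follow $\tau$, where $\xi^{(k)}$ collects their random numbers. These $N$ values are independent and identically distributed. A fixed table defines a per-user rule, so $\mathbf Eg_\tau\ge\min_\theta L_S(\theta)$. The realized loss per user is consequently at least

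$$\min_\theta L_S(\theta)-\sup_\tau\Big[\mathbf Eg_\tau-\frac1N\sum_{k=1}^Ng_\tau(\xi^{(k)})\Big]. \tag{7}$$

We use symmetrization and Massart's finite-class lemma [21, Ch. 26] in the following form. If a countable family of functions bounded by $M$ produces at most $J$ distinct value vectors on every sample of size $N$, then the expected supremum in (7) is at most $2M\sqrt{2\log J/N}$. Each threshold matters only through its position among the $n$ random numbers of its round. Hence $J\le(n+1)^Q$, which gives (6). ∎

*Proof of Theorem 1:* Let $V_0=\sup_S\min_\theta L_S(\theta)$. Since $\mathcal S$ is closed, letting $N\to\infty$ in Lemma 2 gives $V\ge V_0$. A centralized protocol can simulate any seeded rule, so $V\le\sup_S\int L_S\,d\nu$ for every $\nu$. It remains to find $\nu$ with $\int L_S\,d\nu\le V_0$ for all $S$. We may assume that $V_0$ is finite.

The set $\Theta$ of rules is a finite product of simplices, and each $L_S$ is a polynomial on it. Take systems $S_1,\dots,S_k\in\mathcal S$ of sizes $n_1,\dots,n_k$, and a rational probability vector $w$. Form a union $S$ in which the number of copies of $S_j$ is proportional to $w_j/n_j$. A per-user rule acts on each copy as it would in isolation, so $L_S=\sum_jw_jL_{S_j}$. Therefore

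$$\min_\theta\sum_jw_jL_{S_j}(\theta)\le V_0. \tag{8}$$

By continuity, (8) holds for every probability vector $w$.

The vectors $(\int L_{S_j}d\nu)_{j\le k}$ form a compact convex set. It meets $(-\infty,V_0]^k$, since otherwise a separating hyperplane would give a probability vector violating (8). Thus the closed sets $\{\nu:\int L_S\,d\nu\le V_0\}$, for $S\in\mathcal S$, have the finite intersection property. The probability measures on $\Theta$ are weakly compact, so these sets have a common element. ∎

## V. Extension to Exact First-Order Information

Real-valued queries can carry identifying tags in their low-order digits, and exact gradients may then reveal which users belong to the same copy. Lemma 2 does not cover this. We show that, on the class (3), a deterministic controller gains nothing from such precision.

An *exact protocol* knows $n$, all utilities and $x^0$. It adaptively queries $T$ points of $X^n$, receives the exact value and gradient of $C$ at each, and outputs $\hat x\in X^n$.

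**Theorem 3.** *Fix $X,Y,\mathcal U,\kappa$ as in Sec. III-A. Suppose that a deterministic exact protocol with $T$ queries satisfies (4) on every admissible instance, for every $n$. Then, for every $\varepsilon>0$, there is a seeded per-user rule with $T$ rounds such that*

$$\mathbf E\,\Delta(\hat x)\le\beta+\varepsilon$$

*on every admissible instance, for every $n$. In this rule, user $i$ chooses its coordinates of the queries and of the output from $U_i$, $x_i^0$, its own past choices and its own past marginal costs.*

The rule can be run through prices, since the price $\nabla U_i(a)$ induces the request $a$.

### A. Flattening the Cost near a Query

We will answer exact queries from rounded data by changing the cost slightly near each query. Call a function $f$ on $X^n$ with Lipschitz gradient *$\zeta$-admissible* if

$$-\zeta I\preceq\nabla^2f\preceq\kappa H+\zeta I\ \text{ a.e.},\qquad \operatorname{dist}(\nabla_if(x),Y)\le\zeta\ \text{ for all }i,x.$$

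Write $|v|_n=\|v\|/\sqrt n$, where $\|\cdot\|$ is the Euclidean norm. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Lemma 4.** *There is a constant $K_1$, depending only on $X$ and $\kappa\Lambda$, with the following property. Let $f$ be $\zeta$-admissible with $\zeta\le1$. Let $z\in X^n$, $r>0$, $0<\eta\le1$ and $R=re^{1/\eta}$. Let $\ell$ be affine, with*

$$|f(z)-\ell(z)|\le nr^2,\qquad |\nabla f(z)-\nabla\ell|_n\le r,\qquad \operatorname{dist}(\nabla_i\ell,Y)\le\zeta\ \text{ for all } i. \tag{9}$$

*Set $\chi(x)=\vartheta\big(\eta\log(|x-z|_n/r)\big)$, with $\chi(z)=0$. Then $f^+=\chi f+(1-\chi)\ell$ is $(\zeta+K_1\eta)$-admissible, and $|f^+-f|\le K_1nR^2$.*

The proof is in the appendix. Note that $f^+=\ell$ where $|x-z|_n\le r$, and $f^+=f$ where $|x-z|_n\ge R$.

### B. Proof of Theorem 3

Let $\mathcal P$ be the exact protocol. Below, $K$ denotes constants that depend only on $X,Y,\mathcal U,\kappa,T,\rho,\rho'$.

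*Step 1: Parameters.* Choose an interior point $y^\circ$ of $Y$. Choose $0<c\le\kappa\lambda/2$ so small that $Y$ contains the ball of radius $c$ about $y^\circ+cv$ for every $v\in X$. Define

$$C^\circ(x)=\sum_i\Big[(y^\circ)^{\mathsf T}x_i+\frac c2\|x_i\|^2\Big].$$

Let $\omega\in(0,1)$ be small. Choose $0<\eta\le\omega$ with $TK_1\eta\le\min\{1,\omega c/2\}$, and define radii

$$R_1=\eta,\qquad r_t=R_te^{-1/\eta},\qquad R_{t+1}=r_t/2.$$

Finally, choose $0<\delta\le\omega$ with $\kappa\delta\le\omega c/2$, and small enough in terms of $r_T$ for Step 3. No parameter depends on $n$.

*Step 2: A closed class of systems.* Take finite $\delta$-nets inside $X$, $Y$ and $\mathcal U$, the last in the $C^2$ norm. Write $[\cdot]$ for rounding to these nets, user by user.

Each admissible instance defines a system. User $i$ first observes $([U_i],[x_i^0])$. Its actions are points of the net in $X$, and in round $t$ it observes $[\nabla_iC(a^t)]$. The signal is $C(a^t)$, and the loss is $n(\Delta(a^{T+1})-\beta)$.

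A disjoint union of admissible instances is admissible, and both $n\Delta$ and $n\beta$ add. These systems therefore form a closed class. By Theorem 1, it suffices to construct a centralized protocol $\mathcal P'$ for them whose loss is always at most $\varepsilon n$.

*Step 3: Simulation.* The protocol $\mathcal P'$ runs $\mathcal P$ with utilities $[U_i]$ and starting point $[x^0]$. Let $x^1,\dots,x^T$ be the queries of $\mathcal P$. After round $t$, we maintain a function

$$C_t=\phi_tC+\psi_t$$

with three properties:

- The smooth functions $\phi_t$ and $\psi_t$ are known to $\mathcal P'$, and $\phi_t$ is a product of at most $t$ cutoffs from Lemma 4.
- $C_t$ is $tK_1\eta$-admissible.
- $\phi_t(x)=0$ whenever $|x-x^s|_n\le r_t$ for some $1\le s\le t$.

Initially $\phi_0=1$ and $\psi_0=0$. In round $t$, $\mathcal P'$ plays $a^t=[x^t]$. There are two cases.

Suppose that $|x^t-x^s|_n\le R_t$ for some $1\le s<t$. Set $C_t=C_{t-1}$. The third property holds because $R_t+r_t\le r_{t-1}$.

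Otherwise, we flatten at $x^t$. The signal gives $C(x^t)$ within $K\delta n$, and the observations give $\nabla C(x^t)$ within $K\delta$ in the norm $|\cdot|_n$. Moreover, $0\le\phi_{t-1}\le1$ and $\|\nabla\phi_{t-1}\|\le K/(r_T\sqrt n)$. By the product rule, $\mathcal P'$ can compute $C_{t-1}(x^t)$ within $K\delta n$, and $\nabla C_{t-1}(x^t)$ within $K\delta/r_T$ in $|\cdot|_n$.

Project each block of this gradient estimate onto the closed $(t-1)K_1\eta$-neighborhood of $Y$. That set is convex and contains the true block, so the error does not increase. For small enough $\delta$, we obtain an affine function $\ell$ satisfying (9) with $f=C_{t-1}$, $z=x^t$ and $r=r_t$. Let $C_t$ be the function $f^+$ of Lemma 4. Then $\phi_t=\chi\phi_{t-1}$ and $\psi_t=\chi\psi_{t-1}+(1-\chi)\ell$, and all three properties hold. Every earlier query is farther than $R_t$ from $x^t$, so $C_t=C_{t-1}$ near each of them.

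In both cases $\mathcal P'$ knows $C_t$ exactly near $x^t$. It answers with the value and gradient of

$$\tilde C_t=(1-\omega)C_t+\omega C^\circ.$$

All answers given up to round $t$ are exact for $\tilde C_t$.

*Step 4: The simulated instance is admissible.* Let $\bar H$ be the matrix $H$ for the utilities $[U_i]$. Then $H\preceq\bar H+\delta I$ and $\bar H\succeq\lambda I$. By the choices in Step 1,

$$0\preceq\frac{\omega c}{2}I\preceq\nabla^2\tilde C_t\preceq(1-\omega)\kappa\bar H+2\omega cI\preceq\kappa\bar H.$$

Write $\nabla_iC_t(x)=y+u$ with $y\in Y$ and $\|u\|\le\omega c/2$. Then

$$\nabla_i\tilde C_t(x)=(1-\omega)y+\omega\Big(y^\circ+cx_i+\frac{1-\omega}{\omega}u\Big)\in Y.$$

So every partial transcript comes from an admissible instance. Since $\mathcal P$ is deterministic, its output $\hat x$ is the one it would produce on the instance $([U_i],\tilde C_T,[x^0])$. Hence (4) holds for that instance. The protocol $\mathcal P'$ outputs $[\hat x]$.

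*Step 5: Comparison with the true instance.* Lemma 4 gives $|C_T-C|\le TK_1\eta^2n$. The oscillation of $C^\circ-C$ on $X^n$ is at most $Kn$, since both costs have marginal costs in $Y$. The difference between the simulated and true welfare functions therefore has oscillation at most $K\omega n$.

It follows that the two gap functions $\Delta$ differ by at most $K\omega$ everywhere. By strong concavity, the two maximizers differ by at most $K\sqrt\omega$ in $|\cdot|_n$. The two functions $D$ then differ by at most $K\sqrt\omega$. Rounding a point changes $\Delta$ and $D$ by at most $K\delta$. On the true instance, we conclude that

$$\Delta([\hat x])\le\beta+K\sqrt\omega.$$

Choosing $\omega$ with $K\sqrt\omega\le\varepsilon$ completes the proof. ∎

### C. Discussions

The additive error does not accumulate, so linear rates carry over unchanged.

**Corollary 5.** *Suppose that the hypothesis of Theorem 3 holds with $0<\rho<1$ and $\rho'=\sigma=0$. For every $\varepsilon>0$, there is a sequence of seeded per-user rules whose output $x^{(k)}$ after $kT$ rounds satisfies $\mathbf E\Delta(x^{(k)})\le\rho^k(\Delta(x^0)+\varepsilon)$, for all $k$ and all admissible instances.*

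*Proof:* In the $k$th block of $T$ rounds, start from the previous output and use Theorem 3 with a fresh seed and error $\varepsilon(\rho/2)^k$. Then $\mathbf E\Delta(x^{(k)})\le\rho\,\mathbf E\Delta(x^{(k-1)})+\varepsilon(\rho/2)^k$. Divide by $\rho^k$ and sum over $k$. ∎

The seed cannot be dropped from Theorem 1. For $j\in\{0,1\}$, consider a two-user system with uninformative observations, whose loss per user is $0$ if both users output $j$ and $1$ otherwise. On unions of these systems, a common fair coin guarantees $1/2$. Every single table has loss at least $3/4$ on one of the two systems.

The rule of Theorem 3 depends on the class, including $\kappa$, and on $T$. Its table may be very large. The number of copies needed in (6) is exponential in $T$, so the results allow centralization to help at moderate sizes. They also do not cover a controller that is given the coupling graph or the Hessian of $C$.

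## VI. Fair Bandwidth Sharing: a Case Study

We now give an explicit rule for scalar users with $x_i\in[a_i,b_i]$. Assume that each $U_i$ is three times continuously differentiable on its interval, with $U_i'>0>U_i''$ and

$$1\le\frac{U_i'U_i'''}{(U_i'')^2}\le\mu. \tag{10}$$

The ratio equals $1+1/\alpha$ for an $\alpha$-fair utility [22] of any weight, with $\alpha>0$ and $a_i>0$. It equals $2$ for $\log(1+x)$, and $1$ for $-e^{-bx}$.

**Algorithm 1 (Smoothed Pricing):** Let $z_i^t$ be the request of user $i$ at price $p_i^t$. Choose any feasible $y^0$, and set $p^0=\nabla C(y^0)$ and $x^0=z^0$. For $t\ge0$, update

$$\begin{aligned}y_i^{t+1}&=(1-\gamma)x_i^t+\gamma z_i^t,\\ p_i^{t+1}&=(1-\gamma)p_i^t+\gamma\nabla_iC(y^{t+1}),\\ x_i^{t+1}&=(1-\gamma)x_i^t+\gamma z_i^{t+1}.\end{aligned} \tag{11}$$

This is (2) with marginal costs measured at smoothed requests. The provider does not need to know the utilities.

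**Proposition 6.** *Assume (10). Let $C$ be nondecreasing in each variable, with Lipschitz gradient and $0\preceq\nabla^2C\preceq\kappa H$ almost everywhere on the box. If $\gamma=1/(1+\sqrt{\kappa e^\mu})$, then*

$$W(x^*)-W(x^t)\le(1-\gamma)^t\big[C(z^0)-C(y^0)-\nabla C(y^0)^{\mathsf T}(z^0-y^0)\big].$$

*Proof:* Let $h=-\sum_iU_i$ and $D_h(v,w)=h(v)-h(w)-\nabla h(w)^{\mathsf T}(v-w)$. We first show that

$$D_h(x^{t+1},y^{t+1})\le\gamma^2e^\mu D_h(z^{t+1},z^t). \tag{12}$$

Fix a user and omit its index. Marginal costs are nonnegative, so $p^{t+1}\ge(1-\gamma)p^t\ge0$. The number $U'(z^t)$ is the projection of $p^t$ onto the positive interval $[U'(b),U'(a)]$. Hence $U'(z)\ge(1-\gamma)U'(z^t)$ for every $z$ between $z^t$ and $z^{t+1}$.

Suppose that $U'(x^t)\le eU'(z^t)$, which holds at $t=0$. By the left inequality in (10), $\log U'$ is convex. For such $z$, and $y=(1-\gamma)x^t+\gamma z$, we get

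$$\log\frac{U'(y)}{U'(z)}\le(1-\gamma)\log\frac{U'(x^t)}{U'(z)}\le(1-\gamma)\Big(1+\log\frac1{1-\gamma}\Big)\le1.$$

Taking $z=z^{t+1}$ continues the induction.

If $y\ge z$, then $|U''(y)|\le|U''(z)|$ because $U'''>0$. If $y<z$, integrating the right inequality in (10) gives $|U''(y)|/|U''(z)|\le(U'(y)/U'(z))^\mu\le e^\mu$. Since $x^{t+1}-y^{t+1}=\gamma(z^{t+1}-z^t)$, the integral form of Taylor's remainder gives (12).

Return to vectors. Let $\ell_t$ be the tangent plane of $C$ at $y^t$. Set $m_0=\ell_0$ and $m_{t+1}=(1-\gamma)m_t+\gamma\ell_{t+1}$. Then $m_t$ is an affine minorant of $C$ with slope $p^t$, and $z^t$ minimizes $m_t+h$ on the box. Thus

$$\Gamma_t:=(C+h)(x^t)-(m_t+h)(z^t)\ge W(x^*)-W(x^t).$$

Convexity and the curvature bound give

$$(C+h)(x^{t+1})\le(1-\gamma)(C+h)(x^t)+\gamma(\ell_{t+1}+h)(z^{t+1})+\kappa D_h(x^{t+1},y^{t+1}).$$

The optimality of $z^t$ gives

$$(m_{t+1}+h)(z^{t+1})\ge(1-\gamma)\big[(m_t+h)(z^t)+D_h(z^{t+1},z^t)\big]+\gamma(\ell_{t+1}+h)(z^{t+1}).$$

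Subtract, and use (12) with $\kappa\gamma^2e^\mu=(1-\gamma)^2\le1-\gamma$. This yields $\Gamma_{t+1}\le(1-\gamma)\Gamma_t$, and $\Gamma_0$ is the bracket in the statement. ∎

Lemma 2 shows that the order $\sqrt\kappa$ is necessary, even for sparse costs with a row-sum bound of the kind used in [3]. Rotation arguments do not apply to this class.

Let all users have the same twice continuously differentiable utility $U$ on $[1,2]$, with $U'>0$ and $0<\lambda\le-U''\le\Lambda$. An action consists of a query coordinate and a price, and the query coordinate of the final action is the output. An observation is a fixed finite-valued function of the user's marginal cost and request. Initial observations are identical, and the signal is the exact total cost.

**Proposition 7.** *Let $\kappa\lambda>\Lambda$ and $k=(\kappa\lambda-\Lambda)/4$, and let $q\in(0,1)$ solve $(1-q)^2=\Lambda q/k$. For every $T\ge1$, there is a convex nondecreasing cost that couples each user to two others, satisfies $\sum_j|\partial_{ij}C|\le\kappa\lambda$ almost everywhere, and has the following property. For any finite action and observation sets, and all sufficiently large $N$, every randomized centralized $T$-round protocol satisfies*

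$$\mathbf E\Delta(\hat x)\ge\tfrac14(1-q)^3q^{2T}\Delta(1,\dots,1)$$

*on some relabeling of $N$ disjoint copies of this instance.*

The proof, which uses a ring version of Nesterov's chain [23], is in the appendix. Since $1-q\le\sqrt{\Lambda/k}=O(1/\sqrt\kappa)$ for fixed $U$, the dependence on $\kappa$ of the convergence factor in Proposition 6 has the optimal order.

## VII. Concluding Remarks

For size-independent worst-case guarantees, updating each price from one user's history costs no rounds, provided that a common seed is available. We proved this against randomized controllers with finite messages on every closed class. We also proved it, up to an arbitrarily small error, against deterministic controllers with exact first-order information on the classes (3). In these settings, both the design of algorithms and the proof of lower bounds can be confined to per-user rules.

Two questions remain open. One is whether Theorem 3 extends to controllers that use randomization and exact real arithmetic together. The other is which classes admit optimal per-user rules with a small state, as in Algorithm 1.

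## Appendix A: Proofs

**Proof of Lemma 4:** Let $v=x-z$ and $K_0=\kappa\Lambda+1$, so that $\|\nabla^2f\|\le K_0$. By (9),

$$|f-\ell|(x)\le nr^2+r\sqrt n\,\|v\|+\tfrac12K_0\|v\|^2,\qquad \|\nabla(f-\ell)(x)\|\le r\sqrt n+K_0\|v\|.$$

Since $f^+=f$ where $\|v\|\ge R\sqrt n$, the first bound gives $|f^+-f|\le(2+K_0/2)nR^2$.

Where $\|v\|<r\sqrt n$, we have $f^+=\ell$, and both admissibility conditions hold. Elsewhere,

$$|f-\ell|\le(2+K_0/2)\|v\|^2,\qquad \|\nabla(f-\ell)\|\le(1+K_0)\|v\|.$$

Differentiating $\chi$ gives, for an absolute constant $K_2$,

$$\|\nabla\chi\|\le\frac{K_2\eta}{\|v\|},\qquad \|\nabla^2\chi\|\le\frac{K_2\eta}{\|v\|^2},\qquad \|\nabla_i\chi\|\le\frac{K_2\eta\operatorname{diam}X}{\|v\|^2}.$$

By the product rule,

$$\begin{aligned}\nabla^2f^+&=\chi\nabla^2f+(f-\ell)\nabla^2\chi+\nabla\chi\,\nabla(f-\ell)^{\mathsf T}+\nabla(f-\ell)\,\nabla\chi^{\mathsf T}\quad\text{a.e.},\\ \nabla_if^+&=\chi\nabla_if+(1-\chi)\nabla_i\ell+(f-\ell)\nabla_i\chi.\end{aligned}$$

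In the first line, $\chi\nabla^2f$ lies between $-\zeta I$ and $\kappa H+\zeta I$. In the second, the first two terms form a convex combination of points within $\zeta$ of the convex set $Y$. By the bounds above, the remaining terms in each line have total norm at most $K_1\eta$, for a constant $K_1$ depending only on $K_0$ and $\operatorname{diam}X$. ∎

**Proof of Proposition 7:** Place $m\ge2T+2$ users on a ring, indexed modulo $m$. For a small $b>0$, set

$$y_j=b(q^j+q^{m-j})\quad(0\le j\le m),\qquad s=\Lambda y_0+2k(y_0-y_1).$$

Let $\psi(0)=0$, and let $\psi'(v)$ be the projection of $v$ onto $[-v_0,v_0]$, where $v_0=U'(2)/(4k)$. Choose $b$ so that $2b\le\min\{1,v_0\}$ and $s\le U'(2)/2$. Define

$$C(x)=\sum_j\Big[U(x_j)+\frac\Lambda2(x_j-1)^2+k\psi(x_j-x_{j+1})\Big]-sx_0.$$

This cost is convex, and its absolute Hessian row sums are at most $\Lambda+4k=\kappa\lambda$. Its marginal costs are at least $U'(2)-2kv_0-s\ge0$.

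Since $q+1/q=2+\Lambda/k$, the expression $\Lambda y_j+k(2y_j-y_{j-1}-y_{j+1})$ equals $0$ for $j\ne0$ and $s$ for $j=0$. Hence $x_j^*=1+y_j$. The welfare is quadratic on the segment from $(1,\dots,1)$ to $x^*$, so the total gap at $(1,\dots,1)$ is $sy_0/2$.

Fix a per-user rule. By induction on $t$, a user's history after $t$ rounds is a function of the coins of the users within distance $t$. Up to a shift of indices, this function is the same for all users at distance at least $t$ from user $0$. Users $T$ and $T+1$ therefore have identically distributed outputs, which implies

$$\mathbf E(\hat x_T-x_T^*)^2+\mathbf E(\hat x_{T+1}-x_{T+1}^*)^2\ge\tfrac12(y_T-y_{T+1})^2.$$

The welfare is $\Lambda$-strongly concave, so the expected total gap is at least $\Lambda(y_T-y_{T+1})^2/4$.

The ratio of this bound to $sy_0/2$ does not depend on $b$. As $m\to\infty$, we have $y_j/b\to q^j$ for fixed $j$, and $s/b\to\Lambda(1+q)/(1-q)$. The ratio therefore tends to

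$$\frac{(1-q)^3q^{2T}}{2(1+q)}>\frac14(1-q)^3q^{2T}.$$

Fix $m$ for which the ratio exceeds the right side. This choice does not depend on the rule or on the message sets. Apply Lemma 2 with the total welfare gap as the loss, and take $N$ large. ∎

## References

[1] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, 1998.

[2] C. W. Tan, D. P. Palomar, and M. Chiang, "Distributed optimization of coupled systems with applications to network utility maximization," in *Proc. IEEE ICASSP*, 2006.

[3] D. Niu and B. Li, "An asynchronous fixed-point algorithm for resource sharing with coupled objectives," *IEEE/ACM Trans. Netw.*, 2016.

[4] D. Kim and J. A. Fessler, "Optimized first-order methods for smooth convex minimization," *Math. Program.*, 2016.

[5] Y. Drori, "The exact information-based complexity of smooth convex minimization," *J. Complexity*, 2017.

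[6] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Math. Oper. Res.*, 2017.

[7] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, 2018.

[8] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Math. Program.*, 2022.

[9] J. M. Aguirre and D. M. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476, 2026.

[10] F. Hanzely, P. Richtárik, and L. Xiao, "Accelerated Bregman proximal gradient methods for relatively smooth convex optimization," *Comput. Optim. Appl.*, 2021.

[11] D. Scieur, "ABrA-GD: Adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization," arXiv:2609.38741, 2026.

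[12] Y. Drori and A. B. Taylor, "Efficient first-order methods for convex minimization: A constructive approach," *Math. Program.*, 2020.

[13] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[14] J. F. Hannan and H. Robbins, "Asymptotic solutions of the compound decision problem for two completely specified distributions," *Ann. Math. Statist.*, 1955.

[15] S. Sanjari, N. Saldi, and S. Yüksel, "Optimality of independently randomized symmetric policies for exchangeable stochastic teams with infinitely many decision makers," *Math. Oper. Res.*, 2023.

[16] M. Göös, J. Hirvonen, and J. Suomela, "Lower bounds for local approximation," *J. ACM*, 2013.

[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

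[19] Z. Allen-Zhu and L. Orecchia, "Nearly linear-time packing and covering LP solvers," *Math. Program.*, 2019.

[20] F. Criado, D. Martínez-Rubio, and S. Pokutta, "Fast algorithms for packing proportional fairness and its dual," in *Proc. NeurIPS*, 2022.

[21] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge Univ. Press, 2014.

[22] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, 2000.

[23] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
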